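# THE LIMITS OF STEADY-STATE IPA FOR NONEXPANSIVE RECURSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the consistency theory of steady-state infinitesimal perturbation analysis (IPA) extends for nonexpansive recursions with i.i.d. inputs. We construct an M/G/1 queue that meets every hypothesis of an almost-everywhere consistency theorem of Glasserman and Glynn, yet in which IPA has the wrong sign at every parameter value. We then show that consistency holds at every parameter value under two added hypotheses: one cross moment of the input is finite, and the recursion is continuously differentiable near the points it visits. Neither addition can be omitted. The same proof allows regeneration to be replaced by local contraction, and it needs no moment of the state when the performance measure is smooth with compact support.

## 1 INTRODUCTION

Recursions built from maxima, minima and the addition of inputs do not increase the distance between two states. Theorem 3.5 of Glasserman and Glynn (1992) asserts that, for regenerative recursions with this property, uniformly bounded mean cycle lengths and basic integrability make IPA strongly consistent at almost every parameter. It is natural to ask whether the exceptional set can be removed.

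Section 2 shows that the theorem is false as stated, and that the exceptional set can be the whole parameter interval. The familiar failures of IPA come from discontinuous sample paths; see Heidelberger et al. (1988). In our examples the paths are Lipschitz and everywhere differentiable, though not continuously so, and IPA is unbiased at every finite horizon.

Section 3 proves a replacement that has no exceptional set. It assumes a Lipschitz input, local smoothness, a stationary distribution at the one parameter of interest, and some chance of local contraction. It also needs two moment conditions matched to the performance measure. Stability at nearby parameters is part of the conclusion. Examples show that nonexpansiveness, smoothness, contraction and each of the two moment conditions are needed.

Earlier general results rest on convexity (Hu 1992), on regeneration of the derivative (Glasserman 1993), on smooth maps that contract uniformly on average (Flynn 2016), or on Lyapunov functions and transition densities (Rhee and Glynn 2017). Dong, Light and Tong (2026) take the steady-state IPA identity as an assumption, to be checked in each model. Our theorem uses none of these hypotheses, but it is confined to nonexpansive recursions.

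## 2 IPA WITH THE WRONG SIGN AT EVERY PARAMETER

Let $U_n(\cdot)$, $n\ge0$, be i.i.d. random functions from $[0,1]$ to $R^l$, and let

$$W_{n+1}(\theta)=\phi(W_n(\theta),U_n(\theta))\in R^d. \tag{1}$$

IPA computes

$$W_{n+1}'=X_nW_n'+Y_n,\qquad X_n=D_w\phi(W_n,U_n),\quad Y_n=D_u\phi(W_n,U_n)U_n'. \tag{2}$$

With $w(\theta)$ the stationary mean, strong consistency means

$$n^{-1}\sum_{i<n}W_i'(\theta)\to w'(\theta),\quad\text{a.s.} \tag{3}$$

Derivatives at endpoints are one-sided. We write $|\cdot|$ for fixed norms on $R^d$ and $R^l$ and for the induced operator norms. The recursion is *nonexpansive* if

**(N)** $|\phi(w,u)-\phi(\bar w,\bar u)|\le|w-\bar w|+|u-\bar u|$.

Glasserman and Glynn state their bound on the modulus for the input argument and use it for the state argument. Condition (N) covers both readings. Their other hypotheses, for a process started at the origin, are these:

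**(G1)** $U_0(\cdot)$ is Lipschitz with an integrable modulus. At each $\theta$, a.s., $U_0$ is differentiable and $\phi$ is differentiable at every $(W_n,U_n)$.

**(G2)** The mean return time to the origin is bounded in $\theta$, and at each $\theta$, $P(D_w\phi(0,U_0)=0,\ D_u\phi(0,U_0)U_0'=0)>0$.

**(G3)** At each $\theta$, the stationary versions of $W_n$ and $W_n'$ are integrable.

Their proof bounds $E|W_n'|$ by the mean cycle length times the mean modulus. But the cycle that covers time $n$ is length-biased, so Wald's identity does not apply to it. We show that the conclusion itself fails.

### 2.1 A Series Lemma

Darji (1996) showed that the derivatives of a uniformly convergent sequence can converge, at every point, to something other than the derivative of the limit. We need a version of this with prescribed bounds.

We use Lemma 11 of Zahorski (1950); see also Chapter II of Bruckner (1978). If an $F_\sigma$ set has density one at each of its points, then there is an approximately continuous $z$ with $0<z\le1$ on the set and $z=0$ off it. Moreover, a bounded approximately continuous function is everywhere the derivative of its integral.

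Every measurable $E\subset[0,1]$ contains such an $F_\sigma$ set of the same measure. Using $\min(1,Nz)$ with $N$ large, we see that $1_E$ can be approximated in $L^1$ by everywhere-defined derivatives lying between $0$ and $1_E$.

**Lemma 2.1.** Given positive numbers $\eta_1,\eta_2,\dots$, there are $c>0$ and differentiable functions $g_j$ on $R$ such that:

(i) $|g_j|\le\eta_j$ and $|g_j'|\le4^j$;

(ii) $\sum_jg_j(\theta)=c\theta$ on $[0,1]$, the series converging absolutely;

(iii) at each $\theta\in[0,1]$, at most three of the $g_j'(\theta)$ are nonzero, and $\sum_jg_j'(\theta)=-c$.

*Proof.* We may assume that $\eta_j$ decreases and $\eta_j\le2^{-j}$. Choose integers $N_j\ge2/\eta_{j+1}$, each dividing the next. Let $I_j$ be the set of $\theta\in[0,1)$ for which $N_j\theta$ has fractional part below $4^{-j}$, and put $E_j=I_j\setminus\bigcup_{i>j}I_i$. These sets are disjoint. The set $E_j$ has period $1/N_j$ and measure $|E_j|\ge\frac23 4^{-j}$.

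The function $|E_j|^{-1}\int_0^\theta1_{E_j}$ is nondecreasing and equals $\theta$ at the multiples of $1/N_j$ in $[0,1]$. Approximating its integrand as above gives a differentiable $G_j:R\to[0,1]$ with

$$|G_j(\theta)-\theta|\le\eta_{j+1}\ \text{ on }[0,1],\qquad 0\le G_j'\le\tfrac32\,4^j\,1_{E_j}.$$

Take a $C^1$ function $\iota$ with $\iota(\theta)=\theta$ on $[0,1]$, $|\iota|\le2$ and $|\iota'|\le1$. Set $c=\eta_1/4$ and

$$g_1=c(2G_1-\iota),\qquad g_j=2c(G_j-G_{j-1}),\quad j\ge2.$$

Then (i) holds. The partial sums are $c(2G_J-\iota)$, which gives (ii). Each $\theta$ lies in at most one $E_j$, which gives (iii). □

### 2.2 The M/G/1 Queue

Take $W_{n+1}=[W_n+S_n(\theta)-A_n]^+$ and $W_0=0$, with exponential interarrival times $A_n$ of rate $\lambda$. This is the model for which Suri and Zazanis (1988) proved strong consistency, under regularity conditions on the service times.

**Theorem 2.2.** Let $K$ and $M$ be any positive random variables with

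$$EK<\infty,\qquad EM^2<\infty,\qquad E[KM]=\infty.$$

There are an arrival rate $\lambda$ and a service time $S(\theta)$ with differentiable paths, $0<S\le M$ and $|S'|\le K$, such that (N) and (G1)–(G3) hold and, for every $\theta\in[0,1]$,

$$\lim_{n\to\infty}n^{-1}\sum_{i<n}W_i'(\theta)<0<w'(\theta),\quad\text{a.s.}$$

*Proof.* The quantity $E[KM;K/M\le t]$ is at most $tEM^2$ and increases to infinity with $t$. So we can choose $0=t_0<t_1<\cdots\uparrow\infty$ such that the events $\Omega_j=\{t_{j-1}<K/M\le t_j\}$ satisfy

$$4^j\le L_j:=E[KM;\Omega_j]<\infty.$$

Apply Lemma 2.1 with $\eta_j=L_j/(4t_j)$, and define $S>0$ by

$$S(\theta)^2=M^2/2+KMg_j(\theta)/L_j\quad\text{on }\Omega_j.$$

The second term is at most $M^2/4$ in absolute value. Hence $M/2\le S\le M$, and $|S'|=KM|g_j'|/(2SL_j)\le K$. For every $\theta$,

$$ES^2=\tfrac12EM^2+c\theta,\qquad E|SS'|=\tfrac12\sum_j|g_j'(\theta)|<\infty,\qquad E[SS']=-c/2. \tag{4}$$

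By dominated convergence, $s(\theta)=ES(\theta)$ is differentiable, with $s'=ES'$ and $|s'|\le EK$.

Take $\lambda\le1/(2EM)$ and put $\rho=\lambda s\le1/2$. The Pollaczek–Khinchine formula $w=\lambda ES^2/(2(1-\rho))$ gives $w\le\lambda EM^2$ and

$$w'=\frac{\lambda}{1-\rho}\Big(s'w+\frac c2\Big). \tag{5}$$

If the first busy period serves $\tau$ customers, then

$$\sum_{n<\tau}W_n'=\sum_{i<\tau}S_i'\,(\tau-1-i).$$

A busy period started by work $x$ contains, on average, $\lambda x/(1-\rho)$ further arrivals. So on $\{i<\tau\}$, given the past and the function $S_i$, the factor $\tau-1-i$ has mean $\lambda(W_i+S_i)/(1-\rho)$. Applied with $|S_i'|$, this and (4) show that $E\sum_{n<\tau}|W_n'|<\infty$, so (G3) holds. Applied with $S_i'$, it gives, by the regenerative law of large numbers,

$$\lim_{n\to\infty} n^{-1}\sum_{i<n}W_i'=\frac{\lambda}{1-\rho}\big(s'w+E[SS']\big)=\frac{\lambda}{1-\rho}\Big(s'w-\frac c2\Big). \tag{6}$$

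Now take $\lambda$ so small that $\lambda\,EK\,EM^2<c/2$. Then (5) is positive and (6) is negative, for every $\theta$.

Condition (N) holds with the $\ell^1$ norm on the inputs. The map $\phi$ is a.s. affine near each visited point, because $A_n$ has a density. Finally, $E\tau=1/(1-\rho)\le2$ and $P(S_0<A_0)>0$, which gives (G2). □

For instance, let $M$ be a unit exponential and $K=e^M/(1+M)^2$. All the queues are then dominated by one stable M/M/1 queue. They regenerate simultaneously, and the common cycle has an exponential moment. So even this much control of the cycles does not give (3).

### 2.3 A Bounded Recursion

The next example shows that assuming $E[KM]<\infty$ is not enough either. Its inputs are bounded and depend linearly on $\theta$.

**Theorem 2.3.** There is a recursion with bounded state $W_n=(x_n,y_n)\in R^2$ and inputs $U_n(\theta)=(\xi_n,\theta)$, $\xi_n\in[0,1]$, that satisfies (N) and (G1)–(G3) and has the following property. For some $c>0$ and every $\theta\in[0,1]$, the stationary mean of $y_n$ is $c\theta$, while $n^{-1}\sum_{i<n}y_i'\to-c$, a.s.

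*Proof.* The first coordinate will store recent inputs in its digits. Let $T_j=4\cdot16^j$. Let $J_n$ be i.i.d., with $P(J_n=j)=p_j=2^{-j}/T_j$ for $j\ge1$ and $J_n=0$ otherwise. For $0\le k\le2T_j$, define

$$b_{j,k}(n)=1\{k<n,\ J_{n-1-k}=j\},\qquad R_j(n)=\max_k\,b_{j,k}(n)\min(k,2T_j-k).$$

The increment $R_j(n+1)-R_j(n)$ lies in $[-1,1]$ and is determined by the bits $b_{j,\cdot}(n)$. Considering only $T_j/2\le k\le3T_j/2$ shows that the stationary mean $L_j$ of $R_j$ satisfies

$$L_j\ge\tfrac12T_j\big(1-(1-p_j)^{T_j}\big)\ge\tfrac14p_jT_j^2=8^j.$$

Since $\sum_jp_j<1$ and $\sum_jp_j(2T_j+1)<\infty$, all bits vanish with positive stationary probability. The return time to that state therefore has finite mean, and it does not depend on $\theta$.

Number the pairs $(j,k)$ lexicographically by $i=1,2,\dots$, and put $\varepsilon_i=4^{-i^2}$. Encode a bit sequence as $\sum_ib_i\varepsilon_i$, and let $x_n$ be the code at time $n$. Codes that differ in bit $i$ are at least $\varepsilon_i/2$ apart. So there is a $C^1$ function $e_i:R\to[0,1]$ that equals $b_i$ near each code and has $|e_i'|\le4/\varepsilon_i$.

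Let $Q=\sum\varepsilon_{i+1}e_i$, summed over the pairs with $k<2T_j$. Then $Q$ is $C^1$, $|Q'|\le1/2$ and $Q'(0)=0$. Moreover $x_{n+1}=Q(x_n)+\xi_n$, where $\xi_n$ is the weight $\varepsilon_i$ of the pair $(J_n,0)$, or zero if $J_n=0$. In the same way, there are $C^1$ functions $d_j:R\to[-1,1]$, each with bounded derivative, such that $R_j(n+1)-R_j(n)=d_j(x_n)$.

Let $q(x)=x^2/(2+2x^2)$, and let $\varepsilon^{(j)}$ be the weight of $(j,2T_j)$. Apply Lemma 2.1 with $\eta_j$ so small that

$$\sum_j\eta_j\sup|d_j'|\le\tfrac12,\qquad T_j\eta_j<2^{-j}q(\varepsilon^{(j)}).$$

Define $\Gamma(x,\theta)=\sum_jd_j(x)g_j(\theta)/L_j$ and

$$\phi\big((x,y),(\xi,\theta)\big)=\Big(Q(x)+\xi,\ \operatorname{median}\{-q(x),\,y+\Gamma(x,\theta),\,q(x)\}\Big).$$

The function $\Gamma$ has modulus at most $1/2$ in $x$ and at most $1$ in $\theta$. Also $|q'|\le1/2$. So (N) holds in the $\ell^1$ norms. In addition, $\Gamma$ is differentiable, being a sum of differentiable functions with summable moduli.

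We claim that, starting from the origin,

$$y_n=\sum_jR_j(n)g_j(\theta)/L_j. \tag{7}$$

Suppose this holds at $n$. Then $y_n+\Gamma(x_n,\theta)$ is the right side of (7) at $n+1$. If $R_j(n+1)>0$, then $x_n\ge\varepsilon^{(j)}$, so the $j$th term is smaller than $2^{-j}q(x_n)$ in absolute value. Hence $|y_n+\Gamma(x_n,\theta)|<q(x_n)$ when $x_n>0$, and both sides vanish when $x_n=0$. This proves (7).

It also shows that $\phi$ is differentiable at visited points with $x_n>0$. At $x=0$, the second component of $\phi$ is $O(x^2)$ and has derivative zero. Together with $Q'(0)=0$, this gives (G1) and (G2).

By (7), the stationary mean of $y_n$ is $\sum_jg_j(\theta)=c\theta$. For fixed $\theta$, the sum $y_n'=\sum_jR_j(n)g_j'(\theta)/L_j$ involves at most three values of $j$. It is therefore bounded, and its time average converges to $\sum_jg_j'(\theta)=-c$. □

## 3 CONSISTENCY AT EVERY PARAMETER

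We now show that excluding these two mechanisms is enough. We first state the conditions, then bound the time for which a perturbation is remembered, and finally prove consistency.

### 3.1 Conditions

Assume (N), fix $\theta_0$, and write $U_n=U_n(\theta_0)$. The first condition concerns the input.

**(C1)** $U_0(\cdot)$ is a.s. differentiable at $\theta_0$. On a fixed neighborhood of $\theta_0$, $|U_0(\theta)-U_0(\theta_0)|\le K|\theta-\theta_0|$ and $|U_0(\theta)|\le M$, where $EK<\infty$ and $M<\infty$ a.s.

The next two concern the recursion at $\theta_0$ only.

**(C2)** There is a stationary distribution $\pi$. If $W_0\sim\pi$ is independent of $U_0$, then a.s. $\phi$ is $C^1$ on a neighborhood of $(W_0,U_0)$.

**(C3)** For the chain started from $\pi$, $P(|X_{m-1}\cdots X_0|<1)>0$ for some $m\ge1$.

The smoothness in (C2) holds for a piecewise smooth recursion that a.s. avoids its kinks. Condition (C3) says only that the Jacobian products do not always have norm one. It follows from (G2), with $m=1$.

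To describe performance measures, call a continuous monotone $\psi:[0,\infty)\to(0,\infty)$ a *gauge* if $\sup_s\psi(2s)/\psi(s)<\infty$. Every power $(1+s)^p$, $p\in R$, is a gauge. Put $\Psi(s)=1+\int_0^s\psi$, and write $\mu\Psi=\int\Psi(|x|)\,\mu(dx)$. For functions $f$ with $|\nabla f(x)|\le\psi(|x|)$, we require

**(C4)** $\pi\Psi<\infty$ and $E[K\Psi(M)]<\infty$.

The first half says exactly that all such $f$ have finite stationary mean. For constant $\psi$, the second half is $E[KM]<\infty$. If $\int_0^\infty\psi<\infty$, both halves hold automatically.

For $0\le t\le\infty$, let $\psi_t=\psi1_{[0,t]}$ and $\Psi_t(s)=\Psi(s\wedge t)$. Below, $C$ denotes constants that depend only on the system and the gauge. The doubling condition gives $\Psi_t(a+b)\le C(\Psi_t(a)+\Psi_t(b))$, uniformly in $t$. For nondecreasing $\psi$, it also gives $\psi(a+b)\le C(\psi(a)+\psi(b))$ and $(1+s)\psi(s)\le C\Psi(s)$.

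### 3.2 Loss of Memory

Let $F_n(x)$ be the state reached from $x$ under the inputs $U_0,\dots,U_{n-1}$. Let $B(x,r)$ denote a closed ball, let $B_r=B(0,r)$, and let $\operatorname{Lip}(F;B)$ be the Lipschitz constant of $F$ on $B$.

It is known that local contraction, together with recurrence, makes nonexpansive systems forget their initial state; see Jarner and Tweedie (2001) and Peigné and Woess (2010). Steinsaltz (1999) and Qu, Blanchet and Glynn (2023) bound local Lipschitz constants by means of a drift condition. The point of the next lemma is that stationarity alone supplies such a bound, with only linear growth in the starting point.

**Lemma 3.1.** Assume (N), (C2) and (C3). If $\psi$ is a nondecreasing gauge with $\pi\psi<\infty$, then for all $r\ge0$,

$$\sum_{n\ge0}E\Big[\operatorname{Lip}(F_n;B_r)\sup_{x\in B_r}\psi(|F_n(x)|)\Big]\le C(1+r)\psi(r). \tag{8}$$

In particular, with no moment assumption, $\sum_nE\operatorname{Lip}(F_n;B_r)\le C(1+r)$.

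*Proof.* By (C2) and (C3), the support of $(W_0,U_0,\dots,U_{m-1})$ contains a point near which the $m$-step map is $C^1$, with state derivative of norm less than one. So there are $z\in R^d$, $\delta>0$, $\gamma\in(0,1)$ and a bounded open set $O$ of input blocks with the following property:

**(L)** $\pi\{|x-z|<\delta\}>0$, $P((U_0,\dots,U_{m-1})\in O)>0$, and every block in $O$ gives an $m$-step map that is $\gamma$-Lipschitz on $B(z,2\delta)$.

The rest of the proof uses only (N), (L) and stationarity.

Take a two-sided stationary sequence $(\tilde W_n,U_n)$. Call $n$ a *mark* if $|\tilde W_{n-m}-z|<\delta$ and $(U_{n-m},\dots,U_{n-1})\in O$. Let $H$ be the event that $0$ is a mark. Given $H$, the inputs $U_0,U_1,\dots$ keep their law, so we may compute (8) under $P(\cdot\mid H)$. On $H$ we have $|\tilde W_0|\le a$ for a constant $a$.

Let $0=\sigma_0<\sigma_1<\cdots$ be the successive marks. The shift to the next mark preserves $P(\cdot\mid H)$. The formula of Kac (1947), which holds as an inequality without ergodicity, then gives

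$$E\Big[\sum_{\sigma_i\le n<\sigma_{i+1}}\chi(\tilde W_n)\,\Big|\,H\Big]\le\frac{\pi\chi}{P(H)}\qquad\text{for all }\chi\ge0\text{ and }i\ge0. \tag{9}$$

Put $r_n=\sup_{x\in B_r}|F_n(x)-\tilde W_n|$. This is nonincreasing, and $r_0\le r+a$. If $n\ge m$ is a mark, the map from time $n-m$ to time $n$ is $\gamma$-Lipschitz on $B(\tilde W_{n-m},\delta)$ and nonexpansive everywhere. Cutting any segment from $\tilde W_{n-m}$ at distance $\delta$ gives

$$r_n\le r_{n-m}-(1-\gamma)\min(r_{n-m},\delta).$$

If $r_{n-m}\le\delta$, we also have $\operatorname{Lip}(F_n;B_r)\le\gamma\operatorname{Lip}(F_{n-m};B_r)$.

The blocks ending at $\sigma_m,\sigma_{2m},\dots$ do not overlap. After $k_0=\lceil(r+a)/((1-\gamma)\delta)\rceil$ of them, $r_n\le\delta$. Therefore

$$\operatorname{Lip}(F_n;B_r)\le\gamma^{(k-k_0)^+}\qquad\text{for }n\ge\sigma_{km}.$$

Now apply (9) with $\chi(x)=\psi(|x|+r+a)$. The supremum in (8) is at most $\chi(\tilde W_n)$, and $\pi\chi\le C\psi(r)$. So the left side of (8) is at most

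$$\Big(k_0+\frac1{1-\gamma}\Big)\frac{m\,\pi\chi}{P(H)}\le C(1+r)\psi(r).\qquad□$$

The order $r$ is attained by the map $x\mapsto[x-1]^+$.

The lemma implies that $\operatorname{Lip}(F_n;B_r)\to0$ a.s. for every $r$. Hence the law of $F_n(x)$ converges weakly to $\pi$ for every $x$. It follows that $\pi$ is the only stationary distribution, and that the stationary sequence of states and inputs is ergodic.

We next localize the bound and extend it to decreasing gauges. Define

$$\ell_n^t(x)=\operatorname{Lip}(F_n;B(x,1))\sup_{y\in B(x,1)}\psi_t(|F_n(y)|).$$

**Lemma 3.2.** Assume (N), (C2) and (C3). For any gauge with $\pi\Psi<\infty$,

$$\sum_{n\ge0}E\,\ell_n^t(x)\le C\,\Psi_t(|x|)\qquad\text{for all }x\in R^d,\ 0\le t\le\infty.$$

*Proof.* Suppose first that $\psi$ is nondecreasing. If $|x|\le t$, use (8) with $r=|x|+1$. If $|x|>t$, the terms vanish until the first time at which $|F_n(x)|\le t+1$. At that stopping time the image of $B(x,1)$ lies in $B_{t+2}$, and we apply (8) with $r=t+2$ to the later inputs. In both cases the sum is at most

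$$C(1+|x|\wedge t)\,\psi(|x|\wedge t)\le C\Psi_t(|x|).$$

If $\psi$ is nonincreasing, write $\psi_t(u)=\int1\{u\le s\}\,\nu(ds)$, where $\nu$ is a measure on $[0,\infty]$ of mass $\psi(0)$. Apply the case just proved to the constant gauge truncated at $s$, and integrate over $s$. The resulting bound is

$$C\int(1+|x|\wedge s)\,\nu(ds)=C\Big(\psi(0)+\int_0^{|x|}\psi_t\Big)\le C\Psi_t(|x|).\qquad□$$

Suppose that $f$ is locally Lipschitz, with slope at most $\psi_t(|v|)$ at each point $v$. Following the image of a segment shows that $\operatorname{Lip}(f\circ F_n;B(x,1))\le\ell_n^t(x)$. Subdividing the segment from $x$ to $y$ then gives

$$\sum_{n\ge0}E|f(F_n(x))-f(F_n(y))|\le C|x-y|\,\Psi_t(|x|\vee|y|). \tag{10}$$

### 3.3 Consistency

**Theorem 3.3.** Assume (N) and (C1)–(C3).

(i) For every $\theta$ near $\theta_0$, recursion (1) has exactly one stationary distribution $\pi_\theta$.

(ii) Suppose that (C4) holds for a gauge $\psi$, and that $f$ is $C^1$ with $|\nabla f(x)|\le\psi(|x|)$. Then $\alpha(\theta)=\pi_\theta f$ is finite near $\theta_0$ and differentiable at $\theta_0$. From any initial condition for which (2) is a.s. defined at $\theta_0$,

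$$n^{-1}\sum_{i<n}\nabla f(W_i)W_i'\to\alpha'(\theta_0),\quad\text{a.s.}$$

*Proof.* Write $h=\theta-\theta_0$, let $P_\theta$ be the transition kernel, and let $P_*=P_{\theta_0}$. Let $U(\cdot)$ be a further independent input, with bounds $K$ and $M$. Let $V\sim\mu$ be independent of all inputs.

The points $\phi(V,U(\theta))$ and $\phi(V,U(\theta_0))$ are at most $K|h|$ apart, and their norms are at most $|V|+M+|\phi(0,0)|$. So under (C4), for any $f$ as in (10),

$$\sum_nE\big|f(F_n\phi(V,U(\theta)))-f(F_n\phi(V,U(\theta_0)))\big|\le C|h|\,E\big[K(\Psi_t(|V|)+\Psi(M))\big]\le C|h|\,\mu\Psi_t. \tag{11}$$

*Existence.* Some gauge with unbounded $\Psi$ always satisfies (C4). Indeed, $T(s)=\pi\{|x|>s\}+E[K;M>s]$ tends to zero. We may take $\psi(s)=\sum_{k\ge1}s_k^{-1}e^{-s/s_k}$, with $s_k\ge2^k$ so large that the $k$th term has integral at most $2^{-k}$ against $T$. Use this gauge for part (i).

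For $0<\beta<1$, let $\mu_\beta=(1-\beta)\sum_n\beta^n\pi P_\theta^n$. Then

$$\mu_\beta-\pi=\beta\mu_\beta(P_\theta-P_*)+\beta(\mu_\beta-\pi)P_*.$$

Iterating this identity gives, for bounded $f$,

$$\mu_\beta f-\pi f=\sum_n\beta^{n+1}\mu_\beta(P_\theta-P_*)P_*^nf.$$

With $f=\Psi_t(|\cdot|)$ and $t<\infty$, (11) gives $\mu_\beta\Psi_t\le\pi\Psi+C|h|\mu_\beta\Psi_t$. For $C|h|<1$, it follows that $\mu_\beta\Psi\le\pi\Psi/(1-C|h|)$. So the $\mu_\beta$ are tight. Since $P_\theta$ is Feller, any limit point as $\beta\uparrow1$ is stationary for $P_\theta$.

*Continuity and uniqueness.* Let $\pi_\theta$ be any stationary distribution. For bounded continuous $f$, we have $\pi_\theta P_*^nf\to\pi f$. Telescoping gives the classical perturbation identity (Schweitzer 1968)

$$\pi_\theta f-\pi f=\sum_n\pi_\theta(P_\theta-P_*)P_*^nf. \tag{12}$$

As above, $\pi_\theta\Psi\le\pi\Psi/(1-C|h|)$ for small $h$, now for every gauge satisfying (C4). By (11) and (12), $\pi_\theta f\to\pi f$ for each $C^1$ function of compact support, so $\pi_\theta\Rightarrow\pi$. Together with $\limsup\pi_\theta\Psi\le\pi\Psi$, this yields

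$$\lim_{r\to\infty}\limsup_{\theta\to\theta_0}\int_{|x|>r}\Psi(|x|)\,\pi_\theta(dx)=0. \tag{13}$$

The sets in (L) are open, so (L) holds for $\pi_\theta$ and $U_n(\theta)$ when $h$ is small. The proof of Lemma 3.1 then applies at $\theta$ and gives uniqueness. This proves (i).

*Differentiability.* Let $f$ be as in (ii). Since $|f(x)|\le|f(0)|+\Psi(|x|)$, $\alpha$ is finite near $\theta_0$. Apply (12) to $f$ truncated at $\pm A$, and let $A\to\infty$, using (11) with $t=\infty$ for domination. With $V_\theta\sim\pi_\theta$, we obtain

$$\frac{\alpha(\theta)-\alpha(\theta_0)}h=\sum_nE\Delta_n(\theta),\qquad \Delta_n(\theta)=\frac{f(F_n\phi(V_\theta,U(\theta)))-f(F_n\phi(V_\theta,U(\theta_0)))}h.$$

Along any sequence $\theta\to\theta_0$, we may arrange that $V_\theta\to V\sim\pi$ a.s., independently of the inputs. Regard $(V,U)$ as the state and input of the stationary chain at time $-1$. By (C2), the map $(v,u)\mapsto f(F_n\phi(v,u))$ is a.s. $C^1$ near $(V,U(\theta_0))$. Hence, with tildes denoting the stationary chain,

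$$\Delta_n(\theta)\to\Delta_n^*:=\nabla f(\tilde W_n)\tilde X_{n-1}\cdots\tilde X_0\tilde Y_{-1},\quad\text{a.s.}$$

Fix $r$ with $P(|V|=r)=0$. On the event $\{|V_\theta|\le r,\ M\le r\}$,

$$|\Delta_n(\theta)|\le K\operatorname{Lip}(f\circ F_n;B_{2r+|\phi(0,0)|}).$$

This bound does not depend on $\theta$. Its sum over $n$ is integrable, by Lemma 3.2 and a finite cover by unit balls. So dominated convergence applies on this event.

By (10), the complementary event contributes at most

$$C\,E\big[K(\Psi(|V_\theta|)+\Psi(M));\ |V_\theta|>r\text{ or }M>r\big]$$

to $\sum_nE|\Delta_n(\theta)|$. By (13) and (C4), the upper limit of this as $\theta\to\theta_0$ tends to zero as $r\to\infty$. Also $\sum_nE|\Delta_n^*|<\infty$, by (11) and Fatou's lemma. Thus

$$\alpha'(\theta_0)=\sum_nE\Delta_n^*. \tag{14}$$

*Convergence of the estimator.* Run $W_n$ and a stationary $\tilde W_n$ on the same inputs. By Lemma 3.1, $|W_n-\tilde W_n|\to0$ a.s. Choose a random $n_0$ from which this distance is below one. Solving (2) gives, for $i>n_0$,

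$$\nabla f(W_i)W_i'=\nabla f(W_i)X_{i-1}\cdots X_{n_0}W_{n_0}'+\sum_{k=n_0}^{i-1}D_{k,i-1-k},$$

where $D_{k,n}=\nabla f(W_{k+n+1})X_{k+n}\cdots X_{k+1}Y_k$. The first term is a.s. summable over $i$, by Lemma 3.2 applied at each fixed time, so it does not affect the average.

For $k\ge n_0$,

$$|D_{k,n}|\le Z_{k,n}:=K_k\,\ell_n^\infty(\tilde W_{k+1}),$$

where $K_k$ belongs to $U_k$ and $\ell_n^\infty$ is formed from $U_{k+1},U_{k+2},\dots$. The array $Z_{k,n}$ is stationary and ergodic in $k$, and

$$E\sum_nZ_{0,n}\le C\,E[K_0\Psi(|\tilde W_1|)]<\infty.$$

So the lags $n\ge L$ contribute at most $E\sum_{n\ge L}Z_{0,n}$ to the limiting average, and this vanishes as $L\to\infty$.

It remains to treat a fixed lag $n$. For $\epsilon<1$, let $\omega_k(\epsilon)$ be the oscillation of $D_{k,n}$ as the state at time $k$ ranges over those points of $B(\tilde W_k,\epsilon)$ where $D_{k,n}$ is defined. This sequence is stationary and bounded by $2Z_{k,n}$. By (C2), $\omega_k(\epsilon)\to0$ a.s. as $\epsilon\downarrow0$. The ergodic theorem gives

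$$\limsup_{N\to\infty}N^{-1}\sum_{k<N}|D_{k,n}-\tilde D_{k,n}|\le E\omega_0(\epsilon),$$

and the right side tends to zero with $\epsilon$. So the average of $D_{k,n}$ converges to $E\tilde D_{0,n}=E\Delta_n^*$. Summing over $n$ and using (14) proves (ii). □

**Corollary 3.4.** Assume (N) and (G1)–(G3). Suppose that, at each $\theta$, $\phi$ is a.s. $C^1$ near every $(W_n,U_n)$. Suppose also that $E[KM]<\infty$, where $K$ is the modulus of $U_0(\cdot)$ and $M=\sup_\theta|U_0(\theta)|$. Then (3) holds at every $\theta$.

*Proof.* The cycle formula gives a stationary distribution that has an atom at the origin and is absolutely continuous with respect to the sum of the laws of the $W_n$. So (C2) holds, and (G2) gives (C3). Apply Theorem 3.3 to each coordinate, with a constant gauge. □

Theorems 2.2 and 2.3 show that neither added hypothesis can be dropped.

For the M/G/1 queue, the results give an exact criterion. Fix positive $K$ and $M$ with $EK<\infty$ and $EM^2<\infty$, and consider all stable queues with differentiable service times satisfying $S\le M$ and $|S'|\le K$. If $E[KM]<\infty$, then IPA is consistent for the mean wait at every $\theta$ in all of them. If $E[KM]=\infty$, then it has the wrong sign at every $\theta$ in one of them.

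### 3.4 Remarks on the Remaining Conditions

When $\int_0^\infty\psi<\infty$, Theorem 3.3 needs no moment beyond $EK<\infty$. This covers every $C^1$ function of compact support. No other gauge has this property, even if $f$ is required to be bounded.

**Theorem 3.5.** Let $\psi$ be a gauge with $\int_0^\infty\psi=\infty$. There is a recursion satisfying (N), (C1)–(C3) and $E[K\Psi(M)]<\infty$ at $\theta_0=0$, and a bounded $C^1$ function $f$ with $|\nabla f(x)|\le\psi(|x|)$, such that $\alpha$ has no finite derivative at $0$. The IPA estimator at $0$, started from the origin, is identically zero.

*Proof.* Since $s\Psi(s)/(s+\Psi(s))\to\infty$, there is a random variable $\xi\ge-1$ with a density such that

$$E\xi<0,\qquad E\Psi(|\xi|)<\infty,\qquad E[\xi^+\Psi(\xi^+)]=\infty.$$

Feed i.i.d. copies to two queues:

$$W^{(1)}_{n+1}=[W^{(1)}_n+\xi_n]^+,\qquad W^{(2)}_{n+1}=[W^{(2)}_n+\xi_n+\theta]^+.$$

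In the maximum norm, the stated conditions hold with $K=1$ and $M=|\xi|+1$.

A cycle of the first queue that starts with a jump $\xi>0$ spends at least $\xi/2$ steps at or above $\xi/2$. So the cycle formula gives $\pi\Psi=\infty$.

Take stationary versions of both queues. Let $-N\le0$ and $\sigma\ge0$ be the nearest times on either side of $0$ at which the first queue is empty. Downward steps have size at most one and $\psi$ is monotone, so

$$\Psi(W_0^{(1)})\le1+\psi(0)+2\sum_{0\le n<\sigma}\psi(W_n^{(1)}).$$

By stationarity,

$$E[N\psi(W_0^{(1)})]=E\sum_{0\le n<\sigma}\psi(W_n^{(1)})=\infty. \tag{15}$$

Writing the stationary waits as random-walk maxima shows that $W_0^{(2)}-W_0^{(1)}$ is at least $\theta N$ and tends to zero a.s. as $\theta\downarrow0$.

Consider the Banach space of $C^1$ functions that vanish with their gradients on the diagonal, with norm $\sup|f|+\sup|\nabla f(x)|/\psi(|x|)$. For each such $f$, the IPA estimator at $0$ vanishes and $\alpha(0)=0$. Put $\Lambda_\theta f=\pi_\theta f/\theta$.

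Fix a compactly supported $C^1$ function $\chi$ with $0\le\chi(s)\le\psi(|s|)$. For $0<\theta<\epsilon$, choose a $C^1$ function $b_\theta\ge0$, supported in $[\theta/4,3\epsilon]$, with $|b_\theta'|\le1$ and $b_\theta(y)\ge y/2$ on $[\theta,\epsilon]$. If $\epsilon$ is small enough, depending on $\chi$, then $f_\theta(x)=\chi(x_1)b_\theta(x_2-x_1)$ has norm at most $4$. Fatou's lemma gives

$$\liminf_{\theta\downarrow0}\Lambda_\theta f_\theta\ge\tfrac12E[N\chi(W_0^{(1)})].$$

By (15), the right side can be made arbitrarily large, so $\|\Lambda_\theta\|\to\infty$. The uniform boundedness principle now gives an $f$ of norm one for which $\alpha(\theta)/\theta$ is unbounded as $\theta\downarrow0$. □

The modulus one in (N) cannot be raised, nor can it be replaced by a random modulus of mean one.

**Example 3.1.** Fix $k>1$, and let $\xi_n$ be i.i.d. Bernoulli variables with mean $1/k$. Take a smooth Lipschitz $a:R\to[0,1]$ with $a(0)=0$ and $a(1)=1$. For small $\theta\ge0$, put $u(\theta)=\theta/\log(1/\theta)$, with $u(0)=0$, and let

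$$W_{n+1}=a(\xi_n)\operatorname{median}\{-1,\ kW_n+u(\theta),\ 1\},\qquad W_0=0.$$

The modulus in the state is at most $k$ and has mean one. Conditions (C1)–(C4) hold at $\theta_0=0$, where IPA returns zero because $u'(0)=0$. Conditioning on the time since the last reset gives

$$w(\theta)=\sum_{n\ge0}\Big(1-\frac1k\Big)k^{-n}\min\Big(1,\ u\,\frac{k^n-1}{k-1}\Big)=\frac uk\Big(\frac{\log(1/u)}{\log k}+O(1)\Big).$$

Hence $w'(0)=1/(k\log k)\ne0$.

Finally, (C3) cannot be omitted. The recursion $W_{n+1}=W_n+\theta$ satisfies all the other conditions at $\theta_0=0$, with $\pi$ the point mass at the origin. It has no stationary distribution for any $\theta>0$.
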